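# ON THE SET OF WEIGHTS FOR WHICH A SYSTEM OF CONVEX INEQUALITIES HAS A LEAST SQUARES SOLUTION

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask for which weights a convex combination of the projections on $m\ge3$ closed convex sets has a fixed point. These weights always form an $F_\sigma$ set. It is proved that every $F_\sigma$ set of weights occurs in $\mathbb R^n$ if and only if $n\ge m+1$. The sets can then be given by $C^\infty$ convex inequalities, whereas real analytic ones only produce open sets of weights. For $n\ge 2m$, existence can be prescribed jointly in the weights and in a bounded perturbation of the right hand side. In $\ell^2$ every $F_\sigma$ set occurs already for translates of $m$ fixed closed subspaces.

**Key words and phrases:** Convex inequalities, weighted least squares, simultaneous projections, attainment of infima.

**Classification:** 52A20, 47H09, 65F10, 90C25

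## 1. Introduction

Fix nonempty closed convex subsets $C_1,\dots,C_m$ of a real Hilbert space $H$, and write $P_i$ for the projection on $C_i$. The weights range over the open simplex $S=\{\lambda\in\mathbb R^m:\lambda_i>0,\ \sum_i\lambda_i=1\}$. To each $\lambda\in S$ correspond

$$Px=\sum_{i=1}^m\lambda_iP_ix,\qquad f_\lambda(x)=\sum_{i=1}^m\lambda_i\|x-P_ix\|^2. \tag{1}$$

The function $f_\lambda$ is convex, with gradient $2(x-Px)$, so its minimizers are the fixed points of $P$. They form the set $F(\lambda)$. When $C_i=\{x:g_i(x)\le0\}$ with $g_i$ convex, they are called the weighted least squares solutions of

$$g_i(x)\le 0\qquad(1\le i\le m). \tag{2}$$

Iusem and De Pierro [9] described $F(\lambda)$ under the assumption that it is nonempty. For linear inequalities they also studied its dependence on the weights and on the right hand side. Our subject is the dependence of the assumption itself on these data. Put

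$$\Lambda=\{\lambda\in S:F(\lambda)\ne\emptyset\}.$$

*Which subsets of $S$ can $\Lambda$ be?* The following facts are known.

i) The simultaneous projection method $x^{k+1}=Px^k$ converges weakly, from every starting point, if $\lambda\in\Lambda$. Otherwise $\|x^k\|\to\infty$ [1,10].

ii) $\Lambda=S$ if the sets have a common point or one of them is bounded [7,9]. The same holds in $\mathbb R^n$ for affine $g_i$ [9, Prop. 1]. It extends to convex polynomials $g_i$, because a convex polynomial that is bounded below under finitely many feasible convex polynomial constraints attains its infimum [5].

iii) For $m=2$, $\Lambda$ is $S$ or $\emptyset$, according as the distance between the two sets is attained or not (see [3]).

The closest earlier work is an example of De Pierro [8, §3], formed by two parallel lines and the region above a hyperbola. It was used in [2, Ex. 2.4 and 2.6] and [4, Ex. 2.7] to show that the existence of cycles of sequential projections depends on the relaxation parameter and on the order of the sets. It also shows that the weights matter: for the sets $\mathbb R\times\{-1\}$, $\mathbb R\times\{1\}$ and $\{(s,t):s>0,\ st\ge1\}$ one finds $\Lambda=\{\lambda:\lambda_2>\lambda_1\}$. A survey of inconsistent problems is given in [6]. We know of no previous description of the possible sets $\Lambda$.

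In section 2 we find three restrictions:

i) $\Lambda$ is an $F_\sigma$ set.

ii) In $\mathbb R^n$ with $2\le n\le m$, each point of $S\setminus\Lambda$ lies in a cell of dimension $m+1-n$ contained in $S\setminus\Lambda$.

iii) In $\mathbb R^n$, $\Lambda$ is open when the $g_i$ are real analytic.

Section 3 contains the main result: for $m\ge3$, all $F_\sigma$ subsets of $S$ occur in $\mathbb R^n$ exactly when $n\ge m+1$. For instance, there are three $C^\infty$ convex inequalities in $\mathbb R^4$ for which the simultaneous projection method converges if all the weights are rational, and goes to infinity if one of them is not. We also let the right hand side of (2) vary. Section 4 shows that in $\ell^2$, again for $m\ge3$, every $F_\sigma$ set is produced by closed affine subspaces, and that only their translation vectors need depend on the set.

## 2. Some restrictions on $\Lambda$ for general convex sets

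Note that the $F_\sigma$ subsets of $S$ are the unions of increasing sequences of compact sets.

**Proposition 1.** $\Lambda$ is an $F_\sigma$ subset of $S$.

**Proof:** It suffices to show that, for each $k$, the weights for which $F(\lambda)$ meets the ball $\|x\|\le k$ form a closed subset of $S$. Let $\lambda^j\to\lambda\in S$, with $x^j\in F(\lambda^j)$ and $\|x^j\|\le k$. We may assume that $x^j$ converges weakly to some $x$. Since $f_\lambda(x^j)-f_{\lambda^j}(x^j)\to0$ and $f_\lambda$ is weakly lower semicontinuous,
$$f_\lambda(x)\le\liminf f_{\lambda^j}(x^j)\le\lim f_{\lambda^j}(v)=f_\lambda(v)\qquad(v\in H).\qquad ■$$

We need residuals which make sense even if $F(\lambda)=\emptyset$. Consider the convex set
$$W=\{(x-c_1,\dots,x-c_m):x\in H,\ c_i\in C_i\}\subset H^m .$$
Let $y(\lambda)$ be the unique minimizer of $\sum_i\lambda_i\|w_i\|^2$ over $w\in\overline W$. The minimum value is $\inf f_\lambda$. This is the gap vector of the product space formulation [3,7], and part i) of the next lemma is the corresponding form of [9, Theorem 1].

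**Lemma 1.** Let $\lambda\in S$ and $y=y(\lambda)$.

i) $F(\lambda)=\bigcap_i(C_i+y_i)$, and $y_i=x-P_ix$ for every $x\in F(\lambda)$.

ii) If $\mu\in S$ and $\sum_i\mu_iy_i=0$, then $y(\mu)=y$ and $F(\mu)=F(\lambda)$. The hypothesis holds for $\mu=\lambda$.

**Proof:** i) If $x\in F(\lambda)$, the point $(x-P_ix)_i\in W$ attains the minimum, so it equals $y$. If $x-y_i\in C_i$ for all $i$, then $f_\lambda(x)\le\sum\lambda_i\|y_i\|^2=\inf f_\lambda$.

ii) Among the points of $\overline W$, $y$ is characterized by $\sum\lambda_i\langle y_i,w_i-y_i\rangle\ge0$ for all $w\in W$. With $\sigma_i=\sup_{c\in C_i}\langle y_i,c\rangle$, this condition reads

$$\sum\lambda_iy_i=0,\qquad\sum\lambda_i(\sigma_i+\|y_i\|^2)\le0. \tag{3}$$

Choose $x^k\in H$ and $c_i^k\in C_i$ with $x^k-c_i^k\to y_i$. Whenever $\sum\mu_iy_i=0$,

$$\sum\mu_i\langle y_i,c_i^k\rangle=-\sum\mu_i\langle y_i,x^k-c_i^k\rangle\to-\sum\mu_i\|y_i\|^2. \tag{4}$$

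For $\mu=\lambda$ the limit is at least $\sum\lambda_i\sigma_i$, by (3). As $\langle y_i,c_i^k\rangle\le\sigma_i$ and $\lambda_i>0$, it follows that $\langle y_i,c_i^k\rangle\to\sigma_i$ for each $i$. Now (4) shows that (3) holds with $\mu$ in place of $\lambda$. Hence $y(\mu)=y$, and i) gives $F(\mu)=F(\lambda)$. ■

**Lemma 2.** Let $H$ be finite dimensional.

i) If $\Lambda\neq S$, there is a unit vector $e$ with $C_i+te\subset C_i$ for all $i$ and all $t\ge0$.

ii) Let $e$ be any such vector, $\pi$ the orthogonal projection on $e^\perp$, and $D_i=\overline{\pi C_i}$. Mark with a hat the objects defined by $D_1,\dots,D_m$ in $e^\perp$. Then $y(\lambda)=\hat y(\lambda)$ for all $\lambda$, and

$$\lambda\in\Lambda\iff\text{there is }p\in\hat F(\lambda)\text{ with }\hat P_ip\in\pi C_i\ \ (1\le i\le m). \tag{5}$$

**Proof:** i) If $F(\lambda)=\emptyset$, a minimizing sequence $x^k$ of $f_\lambda$ tends to infinity while staying at bounded distance from each $C_i$. Any cluster point of $x^k/\|x^k\|$ is a recession direction of every $C_i$.

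ii) Let $W_0=\{(p-d_1,\dots,p-d_m):p\in e^\perp,\ d_i\in\pi C_i\}$. If $p-\pi w_i\in\pi C_i$ for all $i$, then $p+te-w_i\in C_i$ for all $i$ when $t$ is large. Therefore $W=W_0+(\mathbb Re)^m$. Since $W_0$ and $\hat W$ have the same closure, $y(\lambda)=\hat y(\lambda)$.

By Lemma 1, $\lambda\in\Lambda$ if and only if $y(\lambda)\in W$. This means that some $p\in e^\perp$ has $p-y_i(\lambda)\in\pi C_i$ for all $i$. Lemma 1 applied to the $D_i$ turns this condition into (5). ■

In particular $\Lambda=S$ when $H=\mathbb R$, since then $\pi C_i=e^\perp=\{0\}$.

**Theorem 1.** Let $H=\mathbb R^n$ with $2\le n\le m$. Every $\lambda\in S\setminus\Lambda$ belongs to a subset of $S\setminus\Lambda$ homeomorphic to $[0,1]^{m+1-n}$.

**Proof:** Take $e$ as in Lemma 2. The vectors $y_i=y_i(\lambda)$ lie in $e^\perp$, so their rank $r$ is at most $n-1$.

Suppose first that $r\le n-2$. The convex set $\{\mu\in S:\sum\mu_iy_i=0\}$ contains $\lambda$ and has dimension $m-1-r\ge m+1-n$. By Lemma 1 it does not meet $\Lambda$.

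Suppose now that the $y_i$ span $e^\perp$. Then $\hat F(\lambda)\ne\emptyset$, for otherwise Lemma 2, applied inside $e^\perp$, would put the $y_i$ in a proper subspace of $e^\perp$. Take $p\in\hat F(\lambda)$. By (5) there is $j$ such that $q=\hat P_jp\notin\pi C_j$.

In finite dimension a convex set and its closure have the same interior, so $q$ is a boundary point of $D_j$ in $e^\perp$. Hence $D_j$ has a unit outer normal $\nu\in e^\perp$ at $q$ with $y_j=t_0\nu$ for some $t_0\ge0$. For $t\ge t_0$ put
$$p(t)=q+t\nu,\qquad z_i(t)=p(t)-\hat P_ip(t).$$
Then $z_i(t_0)=y_i$, $\hat P_jp(t)=q$ and $z_j(t)=t\nu$. Consider the following $n$ linear equations in $\mu\in\mathbb R^m$:

$$\sum\mu_iz_i(t)=0,\qquad\sum\mu_i=1. \tag{6}$$

At $t=t_0$ they have rank $n$, because the $y_i$ span $e^\perp$ and $\lambda$ is a solution. Choose $n$ independent columns, and let $\xi\in\mathbb R^{m-n}$ collect the other coordinates of $\mu$. Let $t$ run over a short interval $[t_0,t_0+\delta]$, and $\xi$ over a small closed cube centered at its value for $\lambda$. Then (6) has a unique solution $\mu(t,\xi)$, which is continuous in $(t,\xi)$ and belongs to $S$. Moreover the $z_i(t)$ still span $e^\perp$.

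For $\mu=\mu(t,\xi)$, (6) says that $p(t)\in\hat F(\mu)$, so $y_i(\mu)=z_i(t)$. In particular $y_j(\mu)=t\nu$. Thus $\mu$ determines $t$ as well as $\xi$, and the parametrization is a homeomorphism onto its image.

Finally let $p'\in\hat F(\mu)$. Both $p'-z_i(t)$ and $p(t)-z_i(t)$ maximize $\langle z_i(t),\cdot\rangle$ on $D_i$. So $p'-p(t)$ is orthogonal to every $z_i(t)$, and $p'=p(t)$. As $\hat P_jp(t)=q\notin\pi C_j$, (5) gives $\mu\notin\Lambda$. ■

The last restriction rests on the "faithful convexity" of analytic convex functions, a notion due to Rockafellar [12]. If such a function is constant on a nondegenerate segment, it is constant on the line through the segment. It is then constant on every parallel line [11, Cor. 8.6.1].

**Theorem 2.** Let the functions $g_i$ in (2) be convex and real analytic on $\mathbb R^n$. Then $\Lambda$ is open in $S$. If, for some $\lambda$, a point of $F(\lambda)$ violates all $m$ inequalities, then $\Lambda=S$.

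**Proof:** Take $\lambda\in\Lambda$ and $y=y(\lambda)$. Let $I$ be the set of indices $i$ such that $g_i(x-y_i)=0$ for all $x\in F(\lambda)$. If $y_i\ne0$, then $x-y_i=P_ix$ is a boundary point of $C_i$, so $i\in I$. Thus for $j\notin I$ the function $g_j$ is nonpositive on $F(\lambda)$ and negative somewhere on it. Averaging, we find $z\in F(\lambda)$ with $g_j(z)<0$ for all $j\notin I$.

Let $L$ be the subspace of directions along which all $g_i$, $i\in I$, are constant. The functions $h_\mu(x)=\sum_{i\in I}\mu_i\|x-P_ix\|^2$ are invariant under translations by $L$. Let $B$ be a closed ball of the affine space $z+L^\perp$, centered at $z$ and contained in $C_j$ for all $j\notin I$. We have $f_\mu\ge h_\mu$, with equality on $B$.

Suppose that $x\in B$ and $h_\lambda(x)\le h_\lambda(z)$. Then the segment $[z,x]$ lies in $F(\lambda)$, and $g_i(\cdot-y_i)$ vanishes on it for $i\in I$. Hence $x-z\in L$, which forces $x=z$.

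It follows that $h_\mu>h_\mu(z)$ on the relative boundary of $B$ for $\mu=\lambda$, and by compactness for all $\mu$ near $\lambda$. For these $\mu$, the convex function $h_\mu$ attains its minimum over $z+L^\perp$, hence over $\mathbb R^n$, at a point of $B$. That point belongs to $F(\mu)$.

Under the last hypothesis of the theorem $I$ contains every index. Then $z$ is the only minimizer of $f_\lambda$ on $z+L^\perp$, so $f_\lambda$ has bounded level sets there. So does each $f_\mu$, because $f_\mu\ge\min_i(\mu_i/\lambda_i)f_\lambda$. Hence $\Lambda=S$. ■

Analyticity does not force $\Lambda=S$: replace the hyperbola in De Pierro's example by the curve $t=e^{-s}$. One can even have $\Lambda=\emptyset$, as for the two strictly convex functions $(u\pm2)^2+e^{-t}-1$ on $\mathbb R^2$. This shows, incidentally, that the hypothesis $F(\lambda)\ne\emptyset$ in [9, Corollary 1] cannot be dropped in finite dimension, contrary to the remark that follows it.

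## 3. Systems of convex inequalities with a prescribed set $\Lambda$

Together with (2) we consider, as in [9], the perturbed system

$$g_i(x)\le-\epsilon_i\qquad(1\le i\le m), \tag{7}$$

and denote by $F(\lambda,\epsilon)$ its set of weighted least squares solutions.

We shall use (5) with a ball as $D_1$. The first lemma allows us to choose which boundary points of the ball belong to $\pi C_1$. It is a smooth variant of the familiar fact that a closed convex function on a ball can have arbitrary nonnegative lower semicontinuous boundary values.

Let $\theta$ be the $C^\infty$ convex function with $\theta(s)=0$ for $s\le0$ and $\theta''(s)=e^{-1/s}$ for $s>0$.

**Lemma 3.** Let $A\subset\mathbb R^d$ be an $F_\sigma$ set. There is a $C^\infty$ convex function $g$ on $\mathbb R^d\times\mathbb R$ such that, for every $u$, the function $g(u,\cdot)$ is nonincreasing with infimum $\|u\|^2$, and this infimum is attained if and only if $u\in A$.

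**Proof:** Write $A=\bigcup_{k\ge1}K_k$, with $K_k$ closed and increasing. Let $\phi_k$ be a $C^\infty$ function with zero set $K_k$, bounded together with each of its derivatives. (Add up countably many bump functions with rapidly decreasing coefficients.) Let $\eta$ be a $C^\infty$ function with values in $[0,1]$, equal to $0$ on $(-\infty,-2]$ and to $1$ on $[-1,\infty)$. Put
$$\psi_k(t)=\eta(t)\theta(k-t),\qquad\omega_k(u,t)=\phi_k(u)^2\psi_k(t),\qquad G(u,t)=\|u\|^2+\theta(-t).$$
Each derivative of $\omega_k$ is bounded. Since $\theta''$ is nondecreasing and at most $1$, we have $\theta'(s)\le s\sqrt{\theta''(s)}$ for $s\ge0$. So $|\psi_k'|\le(k+1)\sqrt{\psi_k''}$ on $[-1,\infty)$.

For $t\ge-1$, the second derivative of $\omega_k$ in a direction $(v,\tau)$ is therefore
$$\psi_k\,(\phi_k^2)''(v,v)+4\phi_k\langle\nabla\phi_k,v\rangle\psi_k'\tau+\phi_k^2\psi_k''\tau^2\ \ge\ \psi_k\,(\phi_k^2)''(v,v)-4(k+1)^2\langle\nabla\phi_k,v\rangle^2 .$$
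This is at least $-M_k\|v\|^2$ for some constant $M_k$, while the second derivative of $G$ is at least $2\|v\|^2$. For $t\le-1$, the Hessian of $\omega_k$ is bounded and that of $G$ is at least $e^{-1}$ times the identity.

Hence $G+\delta_k\omega_k$ is convex for small $\delta_k>0$. Take $\delta_k$ so small that, in addition, $\delta_k\omega_k$ and its derivatives of order at most $k$ are bounded by $1$. Then
$$g=\sum_{k\ge1}2^{-k}(G+\delta_k\omega_k)$$
is convex and $C^\infty$.

The difference $g(u,t)-\|u\|^2$ is nonnegative and tends to $0$ as $t\to\infty$. Being convex in $t$, it is nonincreasing. It vanishes if and only if $t\ge0$ and $u\in K_k$ for all $k>t$. Such a $t$ exists exactly when $u\in A$. ■

Next we need a system in which a single projection of the solution reveals all the parameters. Let $m\ge3$. We treat two cases at once:

(a) $d=m$ and $T=\{0\}\subset\mathbb R^m$;

(b) $d=2m-1$ and $T=(-1,1)^m$.

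Take a basis of $\mathbb R^d$ formed by unit vectors $a^1,\dots,a^m$ and, in case (b), $\bar a^2,\dots,\bar a^m$. They are to be pairwise orthogonal, except that $\langle a^2,a^3\rangle=-1/2$. In case (a), every expression containing $\bar a^i$ or $\beta_i$ below is to be omitted. Define
$$h_2(u)=\max\{2-\langle a^1,u\rangle,\ 2-\langle a^2,u\rangle,\ 1-\langle\bar a^2,u\rangle\},$$
$$h_i(u)=\max\{2-\langle a^i,u\rangle,\ 1-\langle\bar a^i,u\rangle\}\qquad(3\le i\le m).$$
For $\epsilon\in T$ put $r=\sqrt{1-\epsilon_1}$ and

$$D_1=\{u:\|u\|\le r\},\qquad D_i=\{u:h_i(u)\le-\epsilon_i\}\quad(2\le i\le m). \tag{8}$$

**Lemma 4.** For each $(\lambda,\epsilon)\in S\times T$, the sets (8) have exactly one weighted least squares solution $p$. Its projection $q(\lambda,\epsilon)$ on $D_1$ has norm $r$. The map $q:S\times T\to\mathbb R^d$ is continuous and injective.

**Proof:** Put $c_i=2+\epsilon_i\in(1,3)$, and let $\hat P_i$ be the projection on $D_i$. A solution $p$ exists because $D_1$ is bounded.

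Suppose that $\|p\|\le r$. Then $p$ minimizes $\sum_{i\ge2}\lambda_i\|u-\hat P_iu\|^2$, since the gradient of the remaining term vanishes at $p$. The sets $D_2,\dots,D_m$ have a common point, their normals being linearly independent. So $p\in D_2$, and $\|p\|^2\ge2c_2^2>2>r^2$, a contradiction.

Thus $\|p\|>r$ and $q=rp/\|p\|$. The residual $(1-r/\|p\|)p$ determines $p$, so $p$ is unique by Lemma 1. The fixed point equation becomes

$$p=\sum_{i\ge2}w_i(\hat P_ip-p),\qquad w_i=\frac{\lambda_i}{\lambda_1(1-r/\|p\|)}>0. \tag{9}$$

Write $p=\sum\alpha_ia^i+\sum\beta_i\bar a^i$. Put $\kappa_2=\alpha_3/2$, $\kappa_3=\alpha_2/2$ and $\kappa_i=0$ for $i\ge4$. Each $D_i$, $i\ge2$, is an intersection of half spaces with orthonormal normals. So $\hat P_ip-p$ is the sum of the corrections for these half spaces, and (9) gives
$$\alpha_1=w_2(c_2-\alpha_1)^+,\qquad\alpha_i=w_i(c_i+\kappa_i-\alpha_i)^+,\qquad\beta_i=w_i(c_i-1-\beta_i)^+\qquad(i\ge2).$$
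In particular all the coefficients, and all $\kappa_i$, are nonnegative. With $s_i=w_i/(1+w_i)\in(0,1)$ we obtain

$$\alpha_1=s_2c_2,\qquad\alpha_i=s_i(c_i+\kappa_i),\qquad\beta_i=s_i(c_i-1)\qquad(i\ge2). \tag{10}$$

Hence all coefficients lie in $(0,6)$. The map $(\lambda,\epsilon)\mapsto p$ is thus bounded. Its graph is closed, because the fixed point equation is continuous in $(\lambda,\epsilon,p)$. So $p$ and $q$ are continuous.

It remains to recover $(\lambda,\epsilon)$ from $q$. The norm of $q$ gives $r$ and $\epsilon_1$, and its direction gives all ratios of coefficients of $p$. In case (a) $c_2=2$, and in case (b) $c_2$ is found from $\beta_2/\alpha_1=1-1/c_2$. Also, by (10),
$$s_2=\frac{2(\alpha_2-\alpha_1)}{\alpha_3},$$
which involves only ratios. So $q$ determines $\alpha_1=s_2c_2$, and therefore $p$ itself.

In case (a) we now have $s_i=\alpha_i/(2+\kappa_i)$. In case (b) we have $s_i=(\alpha_i-\beta_i)/(1+\kappa_i)$ and $c_i=1+\beta_i/s_i$. Thus $\epsilon$ and the $w_i$ are known, and (9) yields the ratios $\lambda_i/\lambda_1$. ■

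We can now answer the question of the introduction.

**Theorem 3.** Let $m\ge3$.

i) If $n\ge m+1$, then for every $F_\sigma$ set $E\subset S$ there are $C^\infty$ convex functions $g_1,\dots,g_m$ on $\mathbb R^n$ such that the sets $C_i=\{g_i\le0\}$ are nonempty and $\Lambda=E$. The sets $C_2,\dots,C_m$ can be taken to be polyhedra which do not depend on $E$.

ii) If $n\le m$, no $m$ closed convex sets in $\mathbb R^n$ have a set $\Lambda$ which omits exactly one point of $S$.

iii) If $n\ge2m$, then for every $F_\sigma$ set $E\subset S\times(-1,1)^m$ there are convex functions $g_1,\dots,g_m:\mathbb R^n\to\mathbb R$ with the following property. For all $(\lambda,\epsilon)\in S\times(-1,1)^m$, each single inequality in (7) is feasible, and
$$F(\lambda,\epsilon)\ne\emptyset\iff(\lambda,\epsilon)\in E.$$

**Proof:** Part ii) follows from Theorem 1 and, for $n=1$, from the remark preceding it.

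For i) use case (a), identifying $S$ with $S\times\{0\}$. For iii) use case (b). Adding variables on which the $g_i$ do not depend has no effect on existence, so we may take $n=d+1$.

The set $E$ is a countable union of compact sets, and so is $A=q(E)$. Take $g$ from Lemma 3 for this set $A$, and define on $\mathbb R^d\times\mathbb R$
$$g_1(u,t)=g(u,t)-1,\qquad g_i(u,t)=h_i(u)\quad(i\ge2).$$
Fix $\epsilon\in T$ and let $C_i=\{g_i\le-\epsilon_i\}$. The vector $e=(0,1)$ is a recession direction of all these sets. We have $\pi C_i=D_i$ for $i\ge2$, and
$$\pi C_1=\{u:\|u\|<r\}\cup\{u\in A:\|u\|=r\},$$
whose closure is $D_1$. By (5) and Lemma 4, $F(\lambda,\epsilon)\ne\emptyset$ if and only if $q(\lambda,\epsilon)\in A$. Since $q$ is injective, this means that $(\lambda,\epsilon)\in E$.

In case (a) the functions $g_3,\dots,g_m$ are affine. We may replace $g_2$ by the $C^\infty$ convex function $\theta(2-\langle a^1,u\rangle)+\theta(2-\langle a^2,u\rangle)$ without changing $C_2$. ■

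Thus there are three closed convex sets in $\mathbb R^4$ for which the simultaneous projection method diverges with equal weights and converges with all other weights. No such sets exist in $\mathbb R^3$.

Theorem 3 also shows that the dimension in Theorem 1 is optimal for $4\le n\le m$. Take $n-1$ sets in $\mathbb R^n$ whose set $\Lambda$ omits one point, and list the last of them $m-n+2$ times. For the resulting $m$ sets, $S\setminus\Lambda$ is an open simplex of dimension $m+1-n$.

Part iii), with $E=E_0\times(-1,1)^m$, shows that an arbitrary $F_\sigma$ set $E_0$ of weights can persist under all small perturbations of the right hand side. With $E=\{(\lambda,\epsilon):\epsilon\ne0\}$, it gives a system which has no least squares solution for any weights, although each slightly tighter system has one for all weights. The inclusion $F(\mu,\epsilon)\subset F(\lambda,0)$, which for linear inequalities can be achieved by a suitable $\mu$ [9, Theorem 3], then fails for every $\mu$. We do not know whether the dimension $2m$ in iii) is optimal.

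## 4. Some results on $\Lambda$ in the linear case

Let now $C_i=V_i+b_i$, where $V_i$ is a closed subspace of $H$. Since $\Lambda=S$ in finite dimension, we work in $\ell^2$. The examples will be orthogonal sums of finite dimensional ones, a device also used in [2, Ex. 2.6] for nonaffine sets.

By a *block* we mean $m$ nonempty affine subspaces $B_1,\dots,B_m$ of a finite dimensional Euclidean space $X$, having exactly one weighted least squares solution $x(\lambda)$ for each $\lambda\in S$. The fixed point equation of a block is a nonsingular linear system, so $x(\lambda)$ is continuous. Translating the $B_i$ changes only the right hand side of that system. Finite products and homothetic images of blocks are blocks.

**Lemma 5.** Take a block, an index $j$, and an affine map $L$ from $X$ to a finite dimensional Euclidean space $Y$. The sets
$$B_j'=\{(u,Lu):u\in B_j\},\qquad B_i'=B_i\times Y\quad(i\ne j)$$
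form a block, whose solution is $(x(\lambda),LP_jx(\lambda))$.

**Proof:** For $i\ne j$, the distance from $(u,v)$ to $B_i'$ equals the distance from $u$ to $B_i$. The distance from $(u,v)$ to $B_j'$ is at least the distance from $u$ to $B_j$, with equality if and only if $v=LP_ju$. ■

Let $\mathcal V$ be the set of all functions $\lambda\mapsto\ell(P_1x(\lambda))$, where $x(\lambda)$ is the solution of a block and $\ell:X\to\mathbb R$ is affine. Taking products of blocks shows that $\mathcal V$ is a vector space.

**Lemma 6.** If $m\ge3$ and $K\subset S$ is compact, the restrictions to $K$ of the functions in $\mathcal V$ are dense in $C(K)$.

**Proof:** For $\gamma\in\mathbb R^m$ near $(1,\dots,1)$ put
$$\tau=\Big(\gamma_m^2-\sum_{i<m}\gamma_i^2\Big)\Big/\Big(2\sum_{i<j<m}\gamma_i\gamma_j\Big).$$
This number is near $-1/(m-1)$, so $-1/(m-2)<\tau<1$. Hence $\mathbb R^{m-1}$ has a basis of unit vectors $a^1,\dots,a^{m-1}$ whose mutual inner products all equal $\tau$. By the choice of $\tau$, the vector $a^m=-\gamma_m^{-1}\sum_{i<m}\gamma_ia^i$ is also a unit vector.

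Put $\rho_i(x)=\langle a^i,x\rangle$ for $i<m$, and $\rho_m(x)=\langle a^m,x\rangle+1/\gamma_m$. Let $B_i=\{x:\rho_i(x)=0\}$. The map $x\mapsto(\rho_i(x))_i$ is a bijection of $\mathbb R^{m-1}$ onto the hyperplane $\sum\gamma_i\rho_i=1$, and $f_\lambda=\sum\lambda_i\rho_i^2$. So the $B_i$ form a block, and

$$\rho_1(x(\lambda))=\frac{\gamma_1/\lambda_1}{\sum_i\gamma_i^2/\lambda_i}. \tag{11}$$

Apply Lemma 5 with $j=2$ and $L$ the identity. The new solution has the projection $(P_1x(\lambda),P_2x(\lambda))$ on the first set. Now $P_2x-P_1x=\rho_1(x)a^1-\rho_2(x)a^2$, and $a^1,a^2$ are independent. So (11) is a linear function of that projection, and belongs to $\mathcal V$.

Introduce the injective change of variables $z_i=\lambda_i^{-1}/\sum_j\lambda_j^{-1}$, and put $c_i=\gamma_i^2$. We have shown that $z_1/\langle c,z\rangle$ belongs to $\mathcal V$ for all $c$ near $(1,\dots,1)$.

We finish with the usual argument for uniqueness of the Fantappiè transform. Difference quotients with respect to $c$ converge uniformly on $K$, so the closure of $\mathcal V$ in $C(K)$ contains all derivatives of these functions with respect to $c$. At $c=(1,\dots,1)$ the derivative of multi-index $\alpha$ is $(-1)^{|\alpha|}|\alpha|!\,z_1z^\alpha$. Since $z_1>0$ on $K$, the Stone–Weierstrass theorem completes the proof. ■

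**Lemma 7.** For every $F_\sigma$ set $E\subset S$ there are continuous functions $\varphi_1,\varphi_2,\dots$ on $S$ such that $E=\{\lambda:\sum_j\varphi_j(\lambda)^2<\infty\}$.

**Proof:** Write $E=\bigcup K_k$ with $K_k$ compact and increasing. Let $d_k$ be the distance to $K_k$, or $d_k=1$ if $K_k$ is empty. Arrange in a single sequence the functions
$$\big(\min\{1,l\,d_k\}-\min\{1,(l-1)d_k\}\big)^{1/2}\qquad(k,l\ge1).$$
The sum of their squares at $\lambda$ is the number of indices $k$ with $\lambda\notin K_k$. ■

The main result of this section follows.

**Theorem 4.** Let $m\ge3$. There are closed subspaces $V_1,\dots,V_m$ of $\ell^2$ with the following property. For every $F_\sigma$ set $E\subset S$, the vectors $b=(b_1,\dots,b_m)$ for which the sets $V_i+b_i$ have $\Lambda=E$ are dense in $(\ell^2)^m$.

**Proof:** The compact sets $S_j=\{\lambda\in S:\min_i\lambda_i\ge1/(m+j)\}$ increase to $S$. By Lemma 6 we can choose, for each $j$, functions $v_{j1},v_{j2},\ldots\in\mathcal V$ which are dense in $C(S_j)$. We may take them nonconstant, adding small multiples of a nonconstant member of $\mathcal V$ if necessary.

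Fix $j,k$ and write $v_{jk}(\lambda)=\ell(P_1x_{jk}(\lambda))$ for a block $B_1,\dots,B_m$. As $\ell$ is not constant on $B_1$, it vanishes at some $u_1\in B_1$. Pick also $u_i\in B_i$ for $i\ge2$. Shrinking the block by a homothety, and changing $\ell$ so that $v_{jk}$ is preserved, we may assume that
$$\|u_i\|\le2^{-j}\quad(1\le i\le m),\qquad\|x_{jk}(\lambda)\|\le2^{-j}\quad(\lambda\in S_j).$$

Apply Lemma 5 to the first set, with $L=\ell$. We obtain a block in a space $X_{jk}$, with solution $(x_{jk}(\lambda),v_{jk}(\lambda))$. Its sets have the form $V_i^{jk}+b_i^{jk}$, where $V_i^{jk}$ is a subspace and $b_i^{jk}=(u_i,0)$ has norm at most $2^{-j}$. Define the orthogonal sums
$$H=\bigoplus_{j,k}X_{jk}\cong\ell^2,\qquad V_i=\bigoplus_{j,k}V_i^{jk}.$$

For any $b\in H^m$, the projections on the sets $V_i+b_i$ act componentwise. Each component of the equation $Px=x$ has exactly one solution, and $\lambda\in\Lambda$ if and only if these solutions are square summable. So $\Lambda$ does not change when finitely many components of the $b_i$ are altered. It is therefore enough to find one vector $b$ with $\Lambda=E$.

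Take the functions $\varphi_j$ of Lemma 7, and choose $k(j)$ such that $|v_{j,k(j)}-\varphi_j|\le2^{-j}$ on $S_j$. Let $b_i$ have the component $b_i^{jk}$ when $k=k(j)$, and the component $0$ otherwise. Then $b_i\in H$.

The componentwise solution is $0$ for $k\ne k(j)$. For $k=k(j)$ it lies within $2^{1-j}$ of $(0,\varphi_j(\lambda))$ as soon as $\lambda\in S_j$, and this is the case for all large $j$. Hence $\lambda\in\Lambda$ if and only if $\sum_j\varphi_j(\lambda)^2<\infty$, that is, if and only if $\lambda\in E$. ■

In terms of equations, one fixed linear system in $\ell^2$, split into three groups of rows, displays every behaviour allowed by Proposition 1. An arbitrarily small change of any right hand side makes the simultaneous projection method converge for a prescribed $F_\sigma$ set of weights, and go to infinity for all the others. By the facts recalled in the introduction, this is impossible with two groups, and it is impossible in finite dimension.
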